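# LEARNING TO ALIGN UNDER TEMPO DRIFT: THE COMPUTATIONAL PRICE OF MISSING LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much supervision is needed to learn an audio-to-score alignment function when the performer's tempo drifts. In a linear acoustic model with $d$-dimensional frames and signal strength $\rho$, the answer is governed by one number, $J\approx d\alpha^2/\rho^4$. Here $\alpha$ is the instability of the tempo at the most favorable time scale. We give an algorithm that learns in polynomial time from one recording, its score and $J$ hand-labeled onsets. Each label can be replaced by logarithmically many bits of exhaustive search. For every admissible tempo profile, we prove that both ends of this trade-off are optimal in the low-degree polynomial model, up to logarithmic factors in $\rho$. The same quantity determines when learning without labels is statistically impossible. For a tempo that follows a random walk with step $\sigma$, $J$ is of order $\sigma^{4/3}d/\rho^4$. In such models labels are statistically superfluous, yet low-degree methods cannot do without them.

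## 1. INTRODUCTION

A score says which notes are played, and a recording says how they sound. Score alignment finds the moment of the recording at which each note begins. A good alignment requires a good acoustic model, and acoustic models are usually trained on aligned data.

Shalev-Shwartz, Keshet and Singer [21] learn a linear alignment function from recordings in which every onset is labeled. They name the collection of such labels as the main obstacle to extending their method, and they suggest semi-supervised learning as a remedy. In this paper we ask how many labels are really needed, and why.

The answer depends on the tempo. For a metronomic performance, two onsets determine all the others. Human tempo wanders, and its fluctuations have long memory [11, 18]. Let $\omega(\ell)$ bound the error made by assuming a constant tempo over $\ell$ consecutive notes, and put $\alpha(\ell)=\omega(\ell)/\ell$. This is a worst-case analogue of the Allan deviation of a clock [1]. Ignoring logarithms, we obtain the trade-off

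$$\text{number of labels}\;+\;\log(\text{running time})\;\approx\;J=\min_\ell \frac{d\,\alpha(\ell)^2}{\rho^4}\,,$$

where the minimum is over the scales at which this quantity is at most $d$ and that many stretches of length $\ell$ fit in the piece.

The upper bound holds for every performance with the given profile. It starts from a *seed* of $J$ coarsely aligned stretches. The weights estimated from the seed may be almost pure noise. We show that they nevertheless align the entire piece, after which the alignment can be refined scale by scale.

The computational lower bounds are theorems about polynomials, and are only evidence about general algorithms. The statistical lower bound applies to all algorithms.

**Related work** Supervised learning of alignment functions is developed in [21, 13, 7]. Learning from unaligned transcripts is common in speech [9] and has been successful in music [14, 16]. We know of no published analysis of how its cost depends on tempo drift. The closest theoretical work is that of Haghighatshoar and Caire [10] on regression from an ordered subsequence of measurements. They analyze alternating minimization under an isometry property, which they establish when a small fraction of the measurements is missing. Unordered correspondences are studied in [2, 5, 8], and Li [15] gives low-degree bounds for that setting.

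Our algorithm borrows coarse-to-fine decoding from [17], the use of two views from co-training [3], and the enumeration of a small seed from sparse PCA [6]. The lower bounds use the low-degree method [12], a cycle computation familiar from broken samples [2], and the cumulant method of Schramm and Wein [20].

## 2. PROBLEM SETTING

Dot products and norms of matrices are taken entrywise, unless marked as operator norms. A random vector $\mathbf u$ is *$L$-subgaussian* if $\mathbb E e^{\mathbf v\cdot\mathbf u}\le e^{L^2\|\mathbf v\|^2/2}$ for all $\mathbf v$. We write $\log$ for $\log_2$. The constants $c,C>0$ depend only on the parameters $P$ and $L$ below.

A score consists of $k$ events $(\mathbf p_i,s_i)$, where $k$ is a power of two. Notes struck together form one event. The nominal times satisfy $s_0=0$ and $1\le s_i-s_{i-1}\le L$. The vectors $\mathbf p_i\in\mathbb R^P$ encode the chords. They are independent and $L$-subgaussian, with mean zero and identity covariance.

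The actual start times are unknown integers $0=y_0<y_1<\dots<y_k\le T$. They are fixed before the chords and the noise are drawn. The recording consists of frames $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^d$, with

$$\mathbf x_t=\begin{cases}\Theta\mathbf p_i+\boldsymbol\xi_t&\text{if }t=y_i,\\ \boldsymbol\xi_t&\text{if no event starts at }t.\end{cases}\tag{1}$$

Given the score, the $\boldsymbol\xi_t$ are independent and 1-subgaussian. Their distributions are otherwise arbitrary and may depend on the score. The matrix $\Theta\in\mathbb R^{d\times P}$ is unknown, and $\|\Theta\|\ge\rho$ for a given $\rho\in(0,1]$. The model includes cases in which the audio alone is white noise, so that $\Theta$ can be found only by relating it to the score. A *label* is the value of one $y_i$.

A *scale* is a number $\ell\in\{1,2,4,\dots,k\}$. For $j\le k/\ell$, let $\mathcal Y(\ell,j)$ be the following set of candidate alignments of the first $j\ell$ events. Choose integer knots $0=b_0,b_1,\dots,b_j\le T$ with $b_h-b_{h-1}\ge\ell$. Set $y'_{h\ell}=b_h$, and interpolate linearly in $s_i$ between knots. Thus $|\mathcal Y(\ell,j)|\le T^j$, and consecutive times of a candidate differ by at least $1/L$. Let $\bar y^\ell$ be the candidate whose knots are the true start times.

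A *tempo profile* is a nondecreasing function $\omega$ on the scales such that $\omega(1)=2$ and

$$\omega(2\ell)\ge\sqrt2\,\omega(\ell)\quad\text{whenever }\omega(\ell)>2.\tag{2}$$

Condition (2) says that, above the rounding level, the permitted error grows at least as fast as that of a random walk. A performance *obeys* $\omega$ if $|y_i-y_i^\ell|\le\omega(\ell)$ for all $i$ and $\ell$. We write $\alpha(\ell)=\omega(\ell)/\ell$ and note that $\alpha(\ell/2)\le2\alpha(\ell)$. For $r>0$, the *seed number* is

$$J(r)=\min\Big\{j\in\{1,\dots,d\}:\ \alpha(\ell)\le r\sqrt{j/d}\ \text{ for some scale }\ell\le k/j\Big\},\tag{3}$$

with $J(r)=\infty$ if there is no such $j$. In our bounds $r$ is essentially $\rho^2$.

The cost of a candidate on $N$ events, at tolerance $W$, is

$$\gamma_W(\bar y,\bar y')=\frac1N\sum_{i=1}^N\min\Big\{1,\frac{|y_i-y_i'|}{W}\Big\}.$$

The learner receives one recording, its score, $\omega$, $\rho$ and possibly a few labels. It must estimate $\Theta$ and thereby align new pieces at small cost.

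Sec. 3 gives the algorithm and its guarantees, and Sec. 4 its implementation. Sec. 5 states the lower bounds, Sec. 6 evaluates $J$ for several tempo models, and Sec. 7 lists open questions. The proofs are in the two appendices.

## 3. SEMI-SUPERVISED LEARNING ALGORITHM

Fix $\varepsilon,\delta\in(0,1/2]$, and let $c_0$ be a small constant depending only on $P$ and $L$. Set

$$\eta=\frac{\varepsilon}{10\sqrt P+20},\qquad\lambda=\ln\frac{2T}\delta,\qquad r=\frac{c_0\eta^3\rho^2}{\lambda}.\tag{4}$$

We assign each frame to one of two sets $F_1,F_2$ by a fair coin. Let $\Lambda(u)=\max\{0,1-|u|\}$. For $\bar y'\in\mathcal Y(\ell,j)$, put $N=j\ell$ and $W=\omega(\ell)/\eta$, and define the alignment features

$$\boldsymbol\phi^e(\bar y')=\frac2N\sum_{i=1}^N\sum_{t\in F_e}\Lambda\Big(\frac{t-y'_i}{W}\Big)\,\mathbf x_t\mathbf p_i^{\top},\qquad e=1,2.\tag{5}$$

Each chord is thus correlated with the audio in a window around its proposed start time. The window is wide enough to absorb the timing error at that scale.

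Weights are always estimated on $F_1$ and applied on $F_2$. This prevents the noise in the weights from voting for the alignment that produced it.

Let $J=J(r)$, and let $\ell_1$ be a scale that attains it in (3). Let $\ell_0$ be the largest scale $\ell\le\ell_1$ with $\omega(\ell)=2$ or $\alpha(\ell)>r$. The algorithm is shown in Fig. 1.

> **Input:** A recording and its score; labels $y_{\ell_1},y_{2\ell_1},\dots,y_{m\ell_1}$, where $0\le m\le J$
>
> **Initialize:** Split the frames at random into $F_1$ and $F_2$
>
> **Seed:** Among the $\bar y'\in\mathcal Y(\ell_1,J)$ that agree with the labels, maximize $\boldsymbol\phi^1(\bar y')\cdot\boldsymbol\phi^2(\bar y')$; set $\mathbf w=\boldsymbol\phi^1(\bar y')$
>
> **For** $\ell=\ell_1,\ell_1/2,\dots,\ell_0$ **do:**
>
> - **Predict:** $\bar y'=\operatorname{argmax}\{\mathbf w\cdot\boldsymbol\phi^2(\bar y''):\bar y''\in\mathcal Y(\ell,k/\ell)\}$
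> - **Update:** $\mathbf w\leftarrow\boldsymbol\phi^1(\bar y')$
>
> **Output:** $\mathbf w$

**Figure 1.** Learning from a seed.

**Theorem 1.** *Suppose that the performance obeys $\omega$, that $J=J(r)$ is finite, and that $k\ge d/r$. For every $0\le m\le J$, the algorithm of Fig. 1 uses $m$ labels and runs in time $T^{J-m}\,\mathrm{poly}(T,d)$. With probability at least $1-\delta$,*

$$\|\mathbf w-\Theta\|\le\varepsilon\|\Theta\|.$$

The proof is in Appendix A. For fixed $\varepsilon$, the condition $k\ge d/r$ is within a logarithm of the $d/\rho^2$ events that are needed even when every onset is labeled. Taking $m=J$ gives a polynomial-time learner, and taking $m=0$ gives one that uses no labels. The next theorem shows that the output aligns new pieces.

**Theorem 2.** *Let $\|\mathbf w-\Theta\|\le\|\Theta\|/2$. Consider an independent piece from model (1), with its own $k$, $T$, profile $\omega$ and random split. Let $\ell$ be any scale with $\alpha(\ell)\le r$, and let $\bar y'$ maximize $\mathbf w\cdot\boldsymbol\phi^2$ over $\mathcal Y(\ell,k/\ell)$. With probability at least $1-\delta$, we have $\gamma_W(\bar y,\bar y')\le\varepsilon$ for $W=\omega(\ell)/\eta$.*

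The condition in Theorem 2 does not involve $d$. Using an alignment function requires $\alpha\lesssim\rho^2$, whereas learning one from a seed of constant size requires $\alpha\lesssim\rho^2/\sqrt d$.

## 4. EFFICIENT CALCULATION OF THE ALIGNMENT

By (5), $\mathbf w\cdot\boldsymbol\phi^2(\bar y')$ is a sum over events. The events between knots $h-1$ and $h$ contribute a term $\psi_h(b_{h-1},b_h)$ that depends on these two knots only. Set $V(0,0)=0$ and $V(0,b)=-\infty$ for $b>0$, and compute

$$V(h,b)=\max_{0\le b'\le b-\ell}\big\{V(h-1,b')+\psi_h(b',b)\big\}.$$

Backtracking from $\max_bV(k/\ell,b)$ gives the exact maximizer in polynomial time. There are at most $\log k+1$ such steps. The seed step examines at most $T^{J-m}$ candidates. This proves the running time in Theorem 1.

## 5. LOWER BOUNDS

We use a Gaussian instance of model (1) with $P=L=1$, $T=2k$ and $\rho\le1/4$. Let $\Theta=\rho\boldsymbol\theta$, where $\boldsymbol\theta$ is uniform on $\{\pm d^{-1/2}\}^d$. The frames are independent standard Gaussian vectors, and

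$$p_i=\rho\,\boldsymbol\theta\cdot\mathbf x_{y_i}+\sqrt{1-\rho^2}\,z_i\tag{6}$$

for independent standard Gaussians $z_i$. Given $p_i$, the frame $\mathbf x_{y_i}$ has mean $\Theta p_i$ and covariance $I-\Theta\Theta^\top$, as (1) requires.

The timing is a hierarchical rubato. In each dyadic passage the performer borrows time during one half and returns it during the other. For a dyadic interval $I=(e,e+\ell]\subseteq(0,k]$ with $\ell\ge2$, let $\tau_I(i)=\max\{0,\min\{i-e,\,e+\ell-i\}\}$. With independent $U_I$ uniform on $[-1,1]$, set

$$y_i=\Big\lfloor2i+\sum_I a_{|I|}U_I\tau_I(i)\Big\rfloor,\qquad a_\ell=\frac{\min\{2,\alpha(\ell)\}}{2\log k}.\tag{7}$$

Before rounding, the increments lie in $[1,3]$, so the start times increase strictly. Terms with $|I|>\ell$ are linear between multiples of $\ell$. The other terms vanish at those multiples and contribute at most $\omega(\ell)/4$. Rounding adds at most 1, so every such performance obeys $\omega$. This remains true if some terms are omitted.

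Let $\mathbb P_1$ be the law of the recording and the score. Let $\mathbb P_0$ be the law under which all their entries are independent standard Gaussians. Throughout this section $\omega$ is any profile and $k$ exceeds an absolute constant.

**Theorem 3.** *Let $J=J(\rho^2\log^4k)$.*

*(a) Every polynomial $f$ in the recording and the score, of degree less than $2J$, satisfies*

$$|\mathbb E_1f-\mathbb E_0f|\le\frac{C}{\log k}\sqrt{\operatorname{Var}_0f}.$$

*(b) If $J=\infty$, every estimator $\mathbf v$ with $\|\mathbf v\|=1$ satisfies $\mathbb E(\mathbf v\cdot\boldsymbol\theta)^2\le C/\log k+C/d$, whatever its running time.*

Below degree $2J$, a polynomial cannot even tell whether the score belongs to the recording. The next theorem treats labels, and it concerns estimation directly.

**Theorem 4.** *Let $D\ge1$, $1\le m\le d$ and $m<J(\rho^2D^7\log^5k)$. Fix any $m$ events. There is a distribution of performances obeying $\omega$ under which the start times of these events are known constants, and under which every polynomial estimator $\mathbf v$ of degree at most $D$ in model (6) satisfies*

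$$\mathbb E[\mathbf v\cdot\boldsymbol\theta]\le\frac{C}{\sqrt{\log k}}\sqrt{\mathbb E\|\mathbf v\|^2}.$$

For polylogarithmic $D$, the usual stand-in for polynomial time, this matches the number of labels in Theorem 1 up to logarithmic factors in $\rho$. The following reduction connects Theorem 3(a) to the whole trade-off, including adaptively chosen labels.

**Proposition 5.** *Suppose that some scale $\ell$ has $m\ell\le k$ and $\alpha(\ell)\le c\rho^2/\log k$. Suppose that, at signal strength $\rho/\sqrt2$, a learner asks for $m$ labels, runs in time $\mathsf T$, and with probability at least $0.9$ returns a unit vector $\mathbf v$ with $\mathbf v\cdot\boldsymbol\theta\ge1/2$. Then $\mathbb P_1$ and $\mathbb P_0$ can be distinguished, with both error probabilities at most $0.2$, in time $T^m(\mathsf T+\mathrm{poly}(T,d))$.*

The three proofs are in Appendix B. Failure at degree $D$ is commonly read as a running-time bound of $\exp(D/\mathrm{polylog})$ [12]. On that reading, $m\log T+\log\mathsf T$ must be at least $J$ up to logarithms. The reading is a conjecture, and its general form has counterexamples [4]. None of our proofs uses it.

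## 6. TEMPO MODELS

Table 1 evaluates (3) for several profiles. We take $\rho$ constant, $\sigma\le1$ and $k\ge d$, and we ignore logarithms. Profiles are truncated below at 2, and values of $J$ below 1 are to be read as 1.

| Timing | $\omega(\ell)$ | Best scale | $J$ |
|---|---|---|---|
| Independent durations | $\ell^{1/2}$ | $k$ | $1$ |
| Long memory, $\frac12<H<1$ | $\ell^H$ | $k/J$ | $(d/k^{2-2H})^{1/(2H-1)}$ |
| Scale-free ($1/f$) tempo | $\sigma\ell$ | $1/\sigma$ | $\sigma^2d$ |
| Random-walk tempo, step $\sigma$ | $\sigma\ell^{3/2}$ | $\sigma^{-2/3}$ | $\sigma^{4/3}d$ |
| Tempo change at most $\sigma$ per event | $\sigma\ell^2$ | $\sigma^{-1/2}$ | $\sigma d$ |

**Table 1.** The seed number for several tempo profiles.

The gap between statistics and computation is created by persistent tempo, and so it is absent from the first row. In the second row, about $d$ unlabeled events suffice statistically, but $J$ drops to 1 only at $k\approx d^{1/(2-2H)}$. For $H=3/4$ we have $J\approx d^2/k$ throughout $d\le k\le d^2$. In the last three rows $J$ does not decrease with $k$, so polynomially longer recordings do not replace labels.

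The fourth row corresponds to the tempo feature of [21]. That feature is the sum of squared tempo changes, which is the negative log-density of a Gaussian random walk up to constants. The testing bound also holds for this walk itself, as shown after the proof of Theorem 3.

## 7. FUTURE WORK

Model (1) is idealized. Chords are independent, the signal is confined to onsets, and the noise is independent across frames. The upper bound uses independence of the chords only through Lemma 1 below, so it would be useful to identify the repetitive scores that satisfy that lemma. It also remains to adapt to an unknown profile, to find the optimal dependence on $\varepsilon$, and to derive the hardness from a standard average-case assumption.

## APPENDIX A. PROOFS OF THE UPPER BOUNDS

For $\bar y'\in\mathcal Y(\ell,j)$, write

$$\kappa(\bar y')=1-\gamma_W(\bar y,\bar y'),\qquad M=\frac NW=\frac{\eta j}{\alpha(\ell)}.$$

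Since the performance obeys $\omega$, we have $\kappa(\bar y^\ell)\ge1-\eta$. Let $B_{ti}=\Lambda((t-y_i')/W)$ and $\mathbf g_t=\sum_{i\le N}B_{ti}\mathbf p_i$. By (1),

$$\boldsymbol\phi^e=\Theta Q^e+Z^e,\qquad Q^e=\frac2N\sum_{h:\,y_h\in F_e}\mathbf p_h\mathbf g_{y_h}^\top,\qquad Z^e=\frac2N\sum_{t\in F_e}\boldsymbol\xi_t\mathbf g_t^\top.$$

Only the terms with $h=i$ contribute to the mean of $Q^e$. Hence $\mathbb EQ^e=\kappa(\bar y')I$.

**Lemma 1.** *Fix $\bar y'$. With probability at least $1-Ce^{-c\eta^2M}$ over the score and the split, the following hold for $e=1,2$.*

*(i) $\|Q^e-\kappa I\|\le\eta$.*

*(ii) Given the score and the split, $V\cdot Z^e$ is $C\|V\|/\sqrt M$-subgaussian for every fixed matrix $V$.*

*Proof.* We use the Hanson–Wright inequality in the following form. If $(u_i,v_i)$ are independent pairs of $L$-subgaussian variables, then

$$\Pr\big[|\mathbf u^\top A\mathbf v-\mathbb E\,\mathbf u^\top A\mathbf v|>x\big]\le4\exp\Big(-c\min\Big\{\frac{x^2}{\|A\|^2},\frac{x}{\|A\|_{\rm op}}\Big\}\Big).\tag{8}$$

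The argument of [19] covers pairs, as follows. The diagonal part is handled by Bernstein's inequality. The off-diagonal part $S$ is the average of $4\sum_{h\in I,\,i\notin I}A_{hi}u_hv_i$ over all index sets $I$. For fixed $I$, the two groups of variables are independent. Replacing each variable by $L$ times a standard Gaussian can therefore only increase the moment generating function. Jensen's inequality and diagonalization give $\mathbb Ee^{sS}\le e^{Cs^2\|A\|^2}$ for $|s|\le c/\|A\|_{\rm op}$, and (8) follows.

The entries of $B$ lie in $[0,1]$. Its column sums are at most $2W$. Its row sums are at most $2LW$, because candidate times are at least $1/L$ apart. Thus $\|B\|^2\le2NW$ and $\|B\|_{\rm op}\le CW$.

Apply (8) with $A_{hi}=B_{y_h,i}$, padded with zeros, with the pairs $(\mathbf 1[y_i\in F_e]\,p_{i,a},\ p_{i,b})$, and with $x=\eta N/(2P)$. This bounds each entry of $Q^e-\kappa I$ by $\eta/P$, which gives (i).

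Next apply (8) to each coordinate of the chords, with $A=B^\top B$ and $x=NW$. Here $\|A\|_{\rm op}\le CW^2$, $\|A\|^2\le CNW^3$ and $\operatorname{tr}A\le2NW$. We obtain $\sum_t\|\mathbf g_t\|^2\le CNW$, except with probability $Ce^{-cM}$. Since $V\cdot Z^e=\frac2N\sum_{t\in F_e}\boldsymbol\xi_t\cdot V\mathbf g_t$, this gives (ii). ∎

The algorithm visits $\mathcal Y(\ell_1,J)$ and then $\mathcal Y(\ell,k/\ell)$ for $\ell=\ell_1,\dots,\ell_0$. We claim that every visited class $\mathcal Y(\ell,j)$ satisfies

$$\alpha(\ell)\le2r,\qquad d\,\alpha(\ell)^2/j\le2r^2.\tag{9}$$

At scale $\ell_1$, both bounds hold without the factor 2, by (3). Now let $\ell_0<\ell<\ell_1$. Then $\alpha(\ell)\le r$ and $\omega(\ell)>2$. By (2), the quantity $d\alpha(\ell)^2/j=d\omega(\ell)^2/(\ell k)$ is at most its value at $\ell_1$. So the bounds again hold without the factor 2. Finally, passing from $2\ell_0$ to $\ell_0$ at most doubles both quantities. This proves (9).

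Call a pair of classes *adjacent* if the algorithm visits them consecutively, or if both are the seed class. Put $\zeta=(2\sqrt P+4)\eta=\varepsilon/5$. The next lemma says that the product of two feature matrices measures the accuracy of both alignments.

**Lemma 2.** *With probability at least $1-\delta$, the following hold. For every adjacent pair of classes, every $\bar y'$ in the first and every $\bar y''$ in the second,*

$$\Big|\boldsymbol\phi^1(\bar y')\cdot\boldsymbol\phi^2(\bar y'')-\kappa(\bar y')\kappa(\bar y'')\|\Theta\|^2\Big|\le\zeta\|\Theta\|^2.\tag{10}$$

*Every candidate in a visited class satisfies Lemma 1(i) and*

$$\|Z^1\|\le C\sqrt{d/M}+\eta\rho.\tag{11}$$

*Proof.* By (4) and (9), each visited class has

$$j\lambda/M=\lambda\alpha(\ell)/\eta\le2c_0\eta^2\rho^2.\tag{12}$$

In particular, $\eta^2M\ge j\lambda/(2c_0)$. There are at most $2T$ classes, each with at most $T^j$ members. For small $c_0$, Lemma 1 therefore holds for all candidates with probability at least $1-\delta/2$. Condition on such a score and split.

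Apply Lemma 1(ii) and a union bound to the entries of $\Theta^\top Z^1$. Do the same over a $1/2$-net of the unit sphere of $\mathbb R^{d\times P}$, of size at most $5^{dP}$. Except with probability $\delta/4$, all candidates satisfy

$$\|\Theta^\top Z^1\|\le C\|\Theta\|\sqrt{j\lambda/M}\le\eta\|\Theta\|^2,\qquad\|Z^1\|\le C\sqrt{(d+j\lambda)/M}.$$

The second bound and (12) give (11).

Consider an adjacent pair with parameters $(\ell,j,M)$ and $(\ell',j',M')$. Then $j\le j'$ and $\alpha(\ell')\le2\alpha(\ell)$. For fixed $\bar y'$, the matrix $\boldsymbol\phi^1(\bar y')$ is independent of the noise on $F_2$. There are at most $T^{2j'}$ pairs of candidates. So, except with probability $\delta/4$, all of them in all adjacent classes satisfy

$$|\boldsymbol\phi^1(\bar y')\cdot Z^2(\bar y'')|\le C\|\boldsymbol\phi^1(\bar y')\|\sqrt{j'\lambda/M'}\le C\Big(\|\Theta\|+\sqrt{d/M}\Big)\sqrt{j'\lambda/M'}.\tag{13}$$

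The ratio $d/M$ may be very large. However, (9) gives

$$\frac dM\cdot\frac{j'\lambda}{M'}=\frac{\lambda\,d\,\alpha(\ell)\alpha(\ell')}{\eta^2j}\le\frac{4\lambda r^2}{\eta^2}\le4c_0^2\eta^4\rho^4.$$

Together with (12), this shows that (13) is at most $\eta\|\Theta\|^2$.

Finally, write $\Theta^\top\boldsymbol\phi^1(\bar y')=\kappa(\bar y')\Theta^\top\Theta+E_1$ and $Q^2(\bar y'')=\kappa(\bar y'')I+E_2$. We have shown that $\|E_1\|\le2\eta\|\Theta\|^2$ and $\|E_2\|\le\eta$. Hence $(\Theta^\top\boldsymbol\phi^1)\cdot Q^2$ is within $(2\sqrt P+3)\eta\|\Theta\|^2$ of $\kappa(\bar y')\kappa(\bar y'')\|\Theta\|^2$. Since $\boldsymbol\phi^1\cdot\boldsymbol\phi^2=(\Theta^\top\boldsymbol\phi^1)\cdot Q^2+\boldsymbol\phi^1\cdot Z^2$, we obtain (10). ∎

**Proof of Theorem 1.** Assume the event of Lemma 2. It covers all candidates, including those that the algorithm selects. Note that $\eta\le1/60$ and $6\eta\le\zeta\le1/10$.

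The candidate $\bar y^{\ell_1}$ agrees with the labels. Comparing with it in (10) shows that the selected seed has $\kappa^2\ge(1-\eta)^2-2\zeta$. So its accuracy $\kappa$ is at least $1/2$.

Suppose that $\mathbf w=\boldsymbol\phi^1(\bar y')$ with $\kappa(\bar y')\ge1/2$, and let $\bar y''$ be the next prediction, at scale $\ell$. Comparing with $\bar y^\ell$ gives $\kappa(\bar y')\kappa(\bar y'')\ge\kappa(\bar y')(1-\eta)-2\zeta$. Therefore

$$\kappa(\bar y'')\ge1-\eta-4\zeta\ge1/2.$$

By induction this bound holds for the last prediction.

We next show that $d\omega(\ell_0)/k\le2r$. If $\omega(\ell_0)=2$, this follows from $k\ge d/r$. Otherwise $\alpha(\ell_0)>r$, and we divide the second inequality of (9) by $\alpha(\ell_0)$. Thus the last class has $d/M\le2r/\eta$, and (11) gives $\|Z^1\|\le2\eta\rho$. We conclude that

$$\|\mathbf w-\Theta\|\le(1-\kappa)\|\Theta\|+\eta\|\Theta\|+2\eta\rho\le(4\eta+4\zeta)\|\Theta\|\le\varepsilon\|\Theta\|.\qquad∎$$

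**Proof of Theorem 2.** Inequality (12) holds for the class $\mathcal Y(\ell,k/\ell)$ of the new piece. By Lemma 1 and a union bound, with probability at least $1-\delta$ all its candidates have $\|Q^2-\kappa I\|\le\eta$ and $|\mathbf w\cdot Z^2|\le\eta\rho\|\mathbf w\|$. Since $\|\mathbf w\|\le\frac32\|\Theta\|$,

$$|\mathbf w\cdot\boldsymbol\phi^2-\kappa\,\mathbf w\cdot\Theta|\le3\eta\|\Theta\|^2.$$

Also $\mathbf w\cdot\Theta\ge\|\Theta\|^2/2$. Comparing the maximizer with $\bar y^\ell$ gives $\kappa\ge1-13\eta\ge1-\varepsilon$. ∎

## APPENDIX B. PROOFS OF THE LOWER BOUNDS

Both theorems rest on a bound for how often two independent performances coincide. Let $\bar y,\bar y'$ be independent draws from (7). Write $R_I$ for the number of $i\in I$ with $y_i=y_i'$, and put $R=R_{(0,k]}$.

**Lemma 3.** *Let $I$ be a dyadic interval of length at most $\ell$. Condition on $\bar y'$ and on the coefficients $U_{I'}$ of $\bar y$ with $I'\not\subseteq I$. Then for every $j\ge1$,*

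$$\mathbb E\binom{R_I+j-1}{j}\le K_\ell^{\,j},\qquad K_\ell=C\log^3k\,\max_{\ell'\le\ell}\frac1{\alpha(\ell')}.$$

*Consequently $\mathbb E\binom{R+j-1}j\le2^{\,j+k/\ell}K_\ell^{\,j}$ for every scale $\ell$.*

*Proof.* Let $I=(e,e']$. The binomial coefficient counts the tuples $e<i_1\le\dots\le i_j\le e'$ at which the performances coincide. Put $i_0=e$.

For $e\le i<e'$, partition $(i,e']$ into maximal dyadic intervals. Their lengths are distinct. For $i'>i$, let $I'$ be the part that contains $i'$, and set

$$q(i,i')=\min\Big\{1,\frac1{2a_{|I'|}\tau_{I'}(i')}\Big\}.$$

We take $q=1$ when $i'=i$ or when $i'$ is the right end of $I'$.

The coefficient $U_{I'}$ affects no start time up to index $i$. Given all other coefficients, it spreads the unrounded time of event $i'$ uniformly over an interval of length $2a_{|I'|}\tau_{I'}(i')$. So a coincidence at $i'$ has conditional probability at most $q(i,i')$. Removing the coincidences from last to first shows that a given tuple is counted with probability at most $\prod_sq(i_{s-1},i_s)$.

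The sum of $q(i,i')$ over one part $I'$ is at most $1+C\log k/a_{|I'|}$. There are at most $\log k+1$ parts, and $\alpha(1)=2$. Hence $\sum_{i'\ge i}q(i,i')\le K_\ell$, which proves the first claim.

For the second claim, cut $(0,k]$ into $k/\ell$ intervals of length $\ell$. Given $\bar y'$ and the coefficients of longer intervals, their coincidence counts are independent. A tuple can distribute its $j$ entries among these intervals in at most $2^{j+k/\ell}$ ways, and each way contributes at most $K_\ell^{\,j}$. ∎

Let $X$ list all entries of the score and the recording. Introduce variables $\mathbf t=(u_i,v_{t,c})$, one for each entry. Given $(\boldsymbol\theta,\bar y)$, the vector $X$ is a centered Gaussian with covariance $I+\Sigma$, where $\|\Sigma\|_{\rm op}=\rho$ and

$$\tfrac12\mathbf t^\top\Sigma\mathbf t=H(\mathbf t):=\rho\sum_{i,c}\theta_c\,u_i\,v_{y_i,c}.$$

For polynomials in $\mathbf t$, with coefficients indexed by multi-indices $\mu$, define $\langle f,g\rangle_*=\sum_\mu\mu!\,f_\mu g_\mu$. Two products of $n$ linear forms have inner product equal to the permanent of their Gram matrix. It follows that the polynomial defined by a tensor $A$ of order $n$ has squared norm at most $n!\,\|A\|^2$.

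**Proof of Theorem 3.** The generating function of the Hermite polynomials gives $\sum_\mu\mathbb E_1[\mathrm{He}_\mu(X)]\,\mathbf t^\mu/\mu!=\mathbb Ee^{H}$. So the likelihood ratio has no components of odd degree, and its component of degree $2j$ has squared norm $\|\mathbb EH^j/j!\|_*^2$ in $L^2(\mathbb P_0)$.

Let $H'$ come from an independent copy $(\boldsymbol\theta',\bar y')$, and let $S_{ii'}=\mathbf 1[y_i=y'_{i'}]$. In the permanent, the $u$-factors and the $v$-factors are matched separately. This gives

$$\langle H^j,H'^j\rangle_*=j!\,(\rho^2\boldsymbol\theta\cdot\boldsymbol\theta')^j\sum_{\pi}\ \prod_{\text{cycles }o\text{ of }\pi}\operatorname{tr}S^{|o|},$$

where $\pi$ ranges over the permutations of $j$ elements. The matrix $S$ represents a strictly increasing partial map, whose only periodic points are fixed points. Hence $\operatorname{tr}S^n=R$ for all $n\ge1$, and the sum over $\pi$ equals $R(R+1)\cdots(R+j-1)$. The squared norm of the component is therefore

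$$\Delta_j=\rho^{2j}\;\mathbb E(\boldsymbol\theta\cdot\boldsymbol\theta')^j\;\mathbb E\binom{R+j-1}{j}.\tag{14}$$

(a) The middle factor vanishes for odd $j$, and is at most $\min\{1,j/d\}^{j/2}$ for even $j$. Suppose that $j<J$ and $j\le k$. Let $\ell$ be the largest scale not exceeding $k/j$, so that $k/\ell<2j$. By (3), applied to $\min\{j,d\}$, every $\ell'\le\ell$ has

$$\alpha(\ell')>\rho^2\log^4k\,\sqrt{\min\{1,j/d\}}.$$

Lemma 3 now gives $\Delta_j\le(C/\log k)^j$. For $j>k$, the bound $R\le k$ gives $\Delta_j\le(4\rho^2)^j\le4^{-j}$. Thus $\sum_{1\le j<J}\Delta_j\le C/\log^2k$, and Cauchy–Schwarz proves (a).

(b) Let $\mathbb P_{\boldsymbol\theta}$ be the law of $X$ given $\boldsymbol\theta$. The same computation with $\boldsymbol\theta'=\boldsymbol\theta$ gives

$$1+\chi^2(\mathbb P_{\boldsymbol\theta}\|\mathbb P_0)=\sum_{j\ge0}\rho^{2j}\,\mathbb E\binom{R+j-1}j.$$

Put $j_0=\lceil d/\log k\rceil$. If $j_0\le k$, let $\ell$ be the largest scale not exceeding $k/j_0$. Since $J=\infty$, we have $\rho^2K_\ell\le C/\sqrt{\log k}\le1/4$, and Lemma 3 bounds the sum by $2^{2j_0+1}$. If $j_0>k$, the same bound follows from $R\le k$.

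The mutual information $\mathcal I$ between $\boldsymbol\theta$ and $X$ is therefore at most $(2j_0+1)\ln2$. For a fixed unit vector $\mathbf v$, we have $\mathbb Ee^{d(\mathbf v\cdot\boldsymbol\theta)^2/4}\le\sqrt2$. The Donsker–Varadhan inequality then gives $\frac d4\,\mathbb E(\mathbf v(X)\cdot\boldsymbol\theta)^2\le\mathcal I+\ln\sqrt2$, which proves (b). ∎

*Remark (random-walk tempo).* Let the tempo start at 2 and take independent $N(0,\sigma^2)$ steps, with $\sigma^2k\le1/2$. Let $y_i$ be the integer part of its partial sums. Given the past, a coincidence $g$ events ahead has probability at most $\min\{1,1/(\sigma g^{3/2})\}$. These bounds sum to at most $C\sigma^{-2/3}$.

Now condition the tempo to stay in $[1,3]$. By Kolmogorov's inequality this event has probability at least $1/2$. So (14) gives $\Delta_j\le4\big(C\rho^2\sigma^{-2/3}\sqrt{j/d}\big)^j$. Hence polynomials of degree $o(\sigma^{4/3}d/\rho^4)$ have vanishing advantage for this timing as well.

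**Proof of Theorem 4.** Write $r'=\rho^2D^7\log^5k$, and let $\ell$ be the largest scale not exceeding $k/m$. Cut $(0,k]$ into blocks of length $\ell$. Halve blocks as needed until every labeled event is the right end of a block. This leaves at most $3m\log k$ blocks.

In (7), keep only the terms whose intervals lie inside a block. Then $y_i=2i$ at the end of each block, so the labels are constants. Different blocks have independent timings and occupy fixed, disjoint sets of frames. By Lemma 3 and $m<J(r')$, every block $I$ satisfies

$$\mathbb ER_I^n\le n!\,K^n\ \text{ for all }n,\qquad K=\frac{C\log^3k}{r'}\sqrt{\frac dm}.\tag{15}$$

*Step 1: reduction to cumulants, following [20].* Write $X=Y+G$, where $G\sim N(0,(1-\rho)I)$ is independent of everything else, and $Y\sim N(0,\rho I+\Sigma)$ given $(\boldsymbol\theta,\bar y)$. Consider the formal power series

$$\Phi(\mathbf t)=\frac{\mathbb E[\theta_1e^{\mathbf t\cdot Y}]}{\mathbb E[e^{\mathbf t\cdot Y}]}=\frac{\mathbb E[\theta_1e^{H}]}{\mathbb E[e^{H}]}=\sum_{j\ge1}\Phi_j,\qquad\Phi_j=\frac{\operatorname{cum}(\theta_1,H,\dots,H)}{j!}.$$

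Here the joint cumulant contains $j$ copies of $H$.

Let $f$ have degree at most $D$, and put $g(\mathbf z)=\mathbb Ef(Y+\mathbf z)$. Jensen's inequality gives $\mathbb Eg(G)^2\le\mathbb Ef(X)^2$. Taylor's formula gives $\mathbb E[\theta_1f(Y+\mathbf z)]=(\Phi(\partial)g)(\mathbf z)$. Set $\mathbf z=G$, integrate by parts, and apply Cauchy–Schwarz in the Hermite basis. This yields

$$\big(\mathbb E[\theta_1f(X)]\big)^2\le\mathbb Ef(X)^2\sum_{1\le j\le D/2}(1-\rho)^{-2j}\|\Phi_j\|_*^2.\tag{16}$$

*Step 2: counting terms.* Write $H=\rho\sum_{I,c}\theta_ch_{I,c}$, where $I$ ranges over the blocks and $h_{I,c}=\sum_{i\in I}u_iv_{y_i,c}$. By multilinearity, $\Phi_j$ is a sum over multisets $\Gamma$ of $j$ pairs $(I,c)$. The term for $\Gamma$ is

$$\Psi_\Gamma=\operatorname{cum}\big(\theta_1,\ (\theta_ch_{I,c})_{(I,c)\in\Gamma}\big),$$

with a coefficient in $[0,\rho^j]$. The $v$-variables of a monomial determine $\Gamma$, so distinct terms are orthogonal.

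View $\Gamma$ as a bipartite multigraph between blocks and coordinates. A joint cumulant vanishes if its arguments split into two independent groups. Hence $\Psi_\Gamma=0$ unless $\Gamma$ is connected and contains coordinate 1. By sign symmetry, every other coordinate must also have even degree.

Suppose that such a graph has $n$ coordinates besides coordinate 1. Then $n\le j/2$, and by connectivity it has at most $j-n$ blocks. There are at most $j^2$ choices for the numbers of blocks and coordinates, and at most $j^{2j}$ multigraphs on given vertices. Since $m\le d$, the number of nonzero terms is at most

$$j^{2j+2}\max_{n\le j/2}\,(3m\log k)^{j-n}d^{\,n}\le j^{2j+2}(3\log k)^j(md)^{j/2}.\tag{17}$$

*Step 3: bounding one term.* The moment–cumulant formula expresses $\Psi_\Gamma$ as a combination of products of moments, with total absolute coefficient at most $(j+1)^{j+1}$. In each product, the coordinates of $\boldsymbol\theta$ contribute a factor of absolute value at most $d^{-(j+1)/2}$.

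A remaining factor $\mathbb E\prod_{s=1}^nh_{I_s,c_s}$ is defined by the expected tensor product of the coefficient matrices of the $h_{I_s,c_s}$. The squared norm of this tensor is $\mathbb E\prod_sR_{I_s}$. By (15) and independence of the blocks, this is at most $n!\,K^n$. The tensor of the whole product thus has order $2j$ and squared norm at most $j!\,K^j$. Therefore

$$\|\Psi_\Gamma\|_*^2\le(j+1)^{2j+2}\,d^{-(j+1)}\,(2j)!\,j!\,K^j.$$

Combining this with (17), for $j\le D$ we get

$$\|\Phi_j\|_*^2\le\frac1d\Big(Cj^7\rho^2K\log k\,\sqrt{m/d}\Big)^j\le\frac1d\Big(\frac C{\log k}\Big)^j.$$

By (16), $(\mathbb E[\theta_1f])^2\le C\,\mathbb Ef^2/(d\log k)$. The same bound holds for each coordinate of $\boldsymbol\theta$. Summing over the coordinates of $\mathbf v$ and applying Cauchy–Schwarz proves the theorem. ∎

**Proof of Proposition 5.** Draw fresh standard Gaussian frames $\mathbf z_t$, and form $\mathbf x_t^\pm=(\mathbf x_t\pm\mathbf z_t)/\sqrt2$. Run the learner on $\bar{\mathbf x}^+$ and the score for at most $\mathsf T$ steps, once for each of the $T^m$ possible sequences of answers. Compute the features (5) from $\bar{\mathbf x}^-$, with $\eta=1/100$. Declare $\mathbb P_1$ if $\mathbf v\cdot\boldsymbol\phi^2(\bar y')\ge\rho/4$ for some returned unit vector $\mathbf v$ and some $\bar y'\in\mathcal Y(\ell,k/\ell)$. By Sec. 4, this takes the stated time. The assumption on $\alpha(\ell)$ gives (12) with $j=k/\ell$ and $\delta=1/100$.

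Under $\mathbb P_0$, the frames $\bar{\mathbf x}^-$ are independent of the score and of all returned vectors, and $\boldsymbol\phi^2=Z^2$. There are at most $T^{m+j}\le T^{2j}$ pairs $(\mathbf v,\bar y')$. By Lemma 1(ii) and a union bound, all the statistics are at most $\eta\rho$ with probability at least $0.9$.

Under $\mathbb P_1$, each of $\bar{\mathbf x}^\pm$ follows model (6) at strength $\rho/\sqrt2$. The run with the correct answers returns $\mathbf v$ with $\mathbf v\cdot\boldsymbol\theta\ge1/2$ with probability at least $0.9$. Write $\mathbf v=(\mathbf v\cdot\boldsymbol\theta)\boldsymbol\theta+\mathbf v_\perp$. Given $(\boldsymbol\theta,\bar y)$, the components of $\bar{\mathbf x}^-$ orthogonal to $\boldsymbol\theta$ are independent of $\mathbf v$ and the score.

Apply Lemma 1 to the candidate $\bar y^\ell$. With probability at least $0.9$, the scalar $Q^2$ is at least $1-2\eta$, and both $|\boldsymbol\theta\cdot Z^2|$ and $|\mathbf v_\perp\cdot Z^2|$ are at most $\eta\rho$. When this happens and the learner succeeds,

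$$\mathbf v\cdot\boldsymbol\phi^2(\bar y^\ell)\ge\frac{\rho(1-2\eta)}{2\sqrt2}-2\eta\rho>\frac\rho4.\qquad∎$$
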